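# Dissipativity of Markov Decision Processes: Short Proofs for Normalized Storage Functionals and the Gaussian LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gros and Zanon derive the stability of undiscounted Markov Decision Processes from a dissipation inequality on probability measures. We prove their main theorem by summing that inequality once. Invariance of the optimal policy and convergence follow under their assumptions. Lyapunov stability follows if the rotated value function is also nonnegative. Their proof uses this normalization tacitly, and we show by example that the theorem is false without it. We then treat the Linear Quadratic Regulator under its optimal feedback, with nondegenerate Gaussian noise and state distributions. One application of Jensen's inequality verifies their storage functional, once two misprints are corrected. It also gives the exact linear dissipation rate, which corrects their condition on the constants.

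## 1 Introduction

In economic Model Predictive Control (MPC), the stage cost measures performance and need not be smallest at the desired steady state. Stability is then usually obtained from strict dissipativity: a storage function *rotates* the cost into a positive definite one with the same optimal policy [1,3].

Persistent noise prevents the state from settling at a point. Gros and Zanon [5] therefore formulate dissipativity for the distribution of the state of a Markov Decision Process (MDP). Their main result [5, Theorem 2] deduces asymptotic stability from functional strict dissipativity and a controllability bound. Its proof passes through a separate Lyapunov theorem, in which convergence is shown by contradiction. They also construct a storage functional for the Linear Quadratic Regulator (LQR) [5, Theorem 3]. That proof rests on three lemmas, involving a matrix homotopy, an eigenvalue-by-eigenvalue analysis of the covariance, and a two-parameter scalar inequality.

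The Lyapunov approach has since been extended to discounted costs [8] and to feedback on distributions [13]. Related dissipativity notions, including one for linear-quadratic problems based on random variables, are studied in [11,12].

The two tools used below are classical. Summing a dissipation inequality is the standard route to turnpike and attractivity results; see [4,6] and, for distributions, [11]. Our matrix estimate is a consequence of Jensen's trace inequality [2,7,10], and we include the usual eigenvector proof. Contraction of the Kullback-Leibler divergence by Gaussian channels is also known; see, e.g., [9].

*Contributions:* We give short, self-contained proofs of both results of [5]. The stability theorem is reduced to one telescoping sum, with no intermediate Lyapunov theorem. We establish every conclusion of it under the original assumptions, except Lyapunov stability. That conclusion is false as stated, and we prove it under the sign condition on which the original proof relies. For the LQR, in the same Gaussian closed-loop setting as [5], a single convexity estimate replaces the three lemmas and yields the exact dissipation rate. It also allows us to prove the controllability bound, which [5] checks numerically. Statement numbers and corrections refer to the arXiv version of [5].

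Section 2 fixes the setting, and Section 3 proves the stability theorem. Section 4 treats the LQR, with two proofs placed in the Appendix. Section 5 concludes.

## 2 Markov Decision Processes and Dissipativity

Let $\mathcal M$ be the set of probability measures on $\mathbb R^n$ and $P$ the set of admissible policies. Under $\pi\in P$, the law of the state evolves as $\rho_{k+1}=\mathcal T_\pi\rho_k$. Given a stage cost functional $\mathcal L:\mathcal M\times P\to\mathbb R$, consider

$$
V_\star[\rho_0]=\min_{\pi\in P}\ \sum_{k=0}^\infty\mathcal L[\rho_k,\pi],\qquad \rho_{k+1}=\mathcal T_\pi\rho_k. \tag{1}
$$

A classic undiscounted MDP has $\mathcal L[\rho,\pi]=\mathbb E_{s\sim\rho}[L(s,\pi(s))]-L_0$, where $L_0$ is the optimal steady-state cost.

Let $\rho_\star$ be the optimal steady-state measure. Let $D$ be a dissimilarity measure on a set $\mathcal R\subseteq\mathcal M$ containing $\rho_\star$, meaning that $D\ge0$ and $D(\rho\|\rho)=0$. We write

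$$
d(\rho)=D(\rho\,\|\,\rho_\star),\qquad \Xi=\{\rho\in\mathcal R:\ V_\star[\rho]\text{ is finite}\}.
$$

As in [5], one policy $\pi_\star$ attains the minimum in (1) for all initial measures under consideration. Its trajectories remain in $\mathcal R$, so that $d$ is defined along them.

Along an optimal trajectory starting in $\Xi$, the value $V_\star[\rho_N]$ is thus the tail of a convergent series. Hence $\rho_N\in\Xi$, and

$$
\sum_{k=0}^{N-1}\mathcal L[\rho_k,\pi_\star]=V_\star[\rho_0]-V_\star[\rho_N],\qquad \lim_{N\to\infty}V_\star[\rho_N]=0. \tag{2}
$$

**Definition 1 ($D$-stability).** The closed loop under $\pi_\star$ is *$D$-stable* if for each $\epsilon>0$ there is $\delta>0$ such that $\rho_0\in\Xi$ and $d(\rho_0)<\delta$ imply $d(\rho_k)<\epsilon$ for all $k$. It is *$D$-asymptotically stable* if also $d(\rho_k)\to0$ for all $\rho_0\in\Xi$.

A functional $\lambda:\mathcal M\to\mathbb R$ defines the rotated cost and the rotated problem

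$$
\mathcal L^{\mathrm R}[\rho,\pi]=\mathcal L[\rho,\pi]-\lambda[\mathcal T_\pi\rho]+\lambda[\rho],
$$

$$
V^{\mathrm R}_\star[\rho_0]=\min_{\pi\in P}\ \lim_{N\to\infty}\Big(\sum_{k=0}^{N-1}\mathcal L^{\mathrm R}[\rho_k,\pi]+\lambda[\rho_N]\Big). \tag{3}
$$

Recall that $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

**Definition 2 (Storage functional).** We call $\lambda$ a *storage functional* if, for some $\varrho_1\in\mathcal K_\infty$,

$$
\mathcal L^{\mathrm R}[\rho,\pi_\star]\ge\varrho_1(d(\rho))\qquad\text{for all }\rho\in\Xi. \tag{4}
$$

This is the functional strict dissipativity of [5]. We need it only for the policy $\pi_\star$.

## 3 Stability from Functional Cost Rotations

We can now state the main result.

**Theorem 1.** *Let $\lambda$ be a storage functional.*

1. *Problems (1) and (3) have the same optimal policies, and $V_\star^{\mathrm R}=V_\star+\lambda$.*
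2. *If $\lambda$ is bounded below on $\Xi$, then $d(\rho_k)\to0$ under $\pi_\star$ for every $\rho_0\in\Xi$.*
3. *If, for some $\varrho_2\in\mathcal K_\infty$,*
$$
0\le V^{\mathrm R}_\star[\rho]\le\varrho_2(d(\rho))\qquad\text{for all }\rho\in\Xi, \tag{5}
$$
*then the closed loop is $D$-asymptotically stable, whether or not $\lambda$ is bounded.*

**Remark 1.** Theorem 2 of [5] assumes that $\lambda$ is bounded and states only the upper bound in (5). Its proof applies [5, Theorem 1] to the rotated problem, and thereby uses $V^{\mathrm R}_\star\ge\mathcal L^{\mathrm R}\ge0$. The lower bound in (5) is therefore part of that argument too. It is not automatic, because (3) contains the terminal term $\lambda[\rho_N]$. When $\lambda=0$ it does follow from (4), so [5, Theorem 1] is a special case of statement 3.

**Proof (of Theorem 1).** For every policy and every $N$, the storage terms telescope:

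$$
\sum_{k=0}^{N-1}\mathcal L^{\mathrm R}[\rho_k,\pi]+\lambda[\rho_N]=\sum_{k=0}^{N-1}\mathcal L[\rho_k,\pi]+\lambda[\rho_0].
$$

The last term depends on neither $\pi$ nor $N$, which proves statement 1. For $\pi=\pi_\star$ and $\rho_0\in\Xi$, inserting (4) and (2) into this identity gives

$$
\sum_{k=0}^{N-1}\varrho_1(d(\rho_k))\le V^{\mathrm R}_\star[\rho_0]-V^{\mathrm R}_\star[\rho_N]. \tag{6}
$$

The sequence $V^{\mathrm R}_\star[\rho_N]=V_\star[\rho_N]+\lambda[\rho_N]$ is bounded below, by (2) in statement 2 and by (5) in statement 3. In both cases the series converges, so $d(\rho_k)\to0$.

Under (5), the right side of (6) is at most $\varrho_2(d(\rho_0))$, and hence so is each term on the left. Thus $\delta=\varrho_2^{-1}(\varrho_1(\epsilon))$ satisfies Definition 1. $\square$

**Remark 2.** The lower bound in (5) normalizes $\lambda$. Indeed, (6) and (2) give $V_\star^{\mathrm R}[\rho_0]\ge\limsup_N\lambda[\rho_N]$. The bound therefore holds if $\lambda\ge0$. By statement 2, it also holds if $\lambda$ is bounded below and $\lambda[\rho]\to0$ as $d(\rho)\to0$. This is the familiar convention that the storage is continuous and zero at the steady state.

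We show next that the lower bound cannot simply be deleted, even if one requires $\lambda[\rho_\star]=0$.

**Proposition 1.** *There is an MDP with a bounded storage functional satisfying $\lambda[\rho_\star]=0$ and the upper bound in (5), whose optimal closed loop is not $D$-stable.*

**Proof.** Take a scalar state and action, with

$$
s_{k+1}=\begin{cases}1,& s_k<0,\\ \tfrac12\min\{s_k,1\},& s_k\ge0,\end{cases}
\qquad L(s,a)=\min\{|s|,1\}+a^2.
$$

The action does not affect the dynamics, so $\pi_\star=0$. For $k\ge1$ we have $0\le s_k\le2^{1-k}$. Hence the Dirac measure $\rho_\star=\delta_0$ is the only invariant measure, $L_0=0$, and $0\le V_\star\le3$.

Let $D$ be the Wasserstein-1 distance on $\mathcal M$ for the metric $\min\{|s-s'|,1\}$. Then $d(\rho)=\mathcal L[\rho,\pi_\star]$. Set $\lambda[\delta_0]=0$ and $\lambda=-3$ elsewhere.

Since $s_{k+1}=0$ exactly when $s_k=0$, the functional $\lambda$ is constant along trajectories. Thus $\mathcal L^{\mathrm R}=\mathcal L\ge d$ for every policy. Moreover $V_\star^{\mathrm R}=V_\star+\lambda\le0$, so the upper bound in (5) holds for any $\varrho_2$. Yet for $0<\epsilon<1$, the initial measure $\rho_0=\delta_{-\epsilon}$ has $d(\rho_0)=\epsilon$ and $d(\rho_1)=1$. $\square$

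## 4 The Gaussian LQR Case

Consider the system $s_+=As+Ba+w$, with $(A,B)$ stabilizable and independent noise $w\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$. The stage cost is the quadratic form in $(s,a)$ with matrix $H\succ0$.

As in [5], we take from LQR theory that $\pi_\star(s)=-Ks$, where $A_{\mathrm c}=A-BK$ is Schur stable. We use $D=D_{\mathrm{KL}}$ and let $\mathcal R$ be the set of Gaussians $\rho=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The closed loop maps $(\mu,\Sigma)$ to $(A_{\mathrm c}\mu,\ A_{\mathrm c}\Sigma A_{\mathrm c}^\top+\Sigma_w)$. Its steady state is $\rho_\star=\mathcal N(0,\Sigma_\infty)$, where

$$
\Sigma_\infty=A_{\mathrm c}\Sigma_\infty A_{\mathrm c}^\top+\Sigma_w. \tag{7}
$$

Its stage cost is

$$
\mathcal L[\rho,\pi_\star]=\mu^\top W\mu+\operatorname{Tr}\big(W(\Sigma-\Sigma_\infty)\big),\qquad
W=\begin{bmatrix}I\\-K\end{bmatrix}^{\!\top}H\begin{bmatrix}I\\-K\end{bmatrix}\succ0 .
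$$

We use the coordinates of [5], in which $\rho_\star$ is the standard Gaussian:

$$
\begin{aligned}
\nu&=\Sigma_\infty^{-1/2}\mu, & \Delta&=\Sigma_\infty^{-1/2}\Sigma\,\Sigma_\infty^{-1/2}-I,\\
M&=\Sigma_\infty^{-1/2}A_{\mathrm c}\Sigma_\infty^{1/2}, & Q&=\Sigma_\infty^{1/2}W\Sigma_\infty^{1/2}.
\end{aligned}
$$

Then $\Delta\succ-I$, and

$$
\nu_+=M\nu,\qquad \Delta_+=M\Delta M^\top,\qquad \mathcal L[\rho,\pi_\star]=\nu^\top Q\nu+\operatorname{Tr}(Q\Delta). \tag{8}
$$

The formula for the divergence between two Gaussians becomes

$$
d(\rho)=\tfrac12\big(\|\nu\|^2+\varsigma(\Delta)\big),\qquad \varsigma(\Delta)=\operatorname{Tr}\Delta-\log\det(I+\Delta). \tag{9}
$$

Finally, (7) gives $I-MM^\top=\Sigma_\infty^{-1/2}\Sigma_w\Sigma_\infty^{-1/2}\succ0$. The largest singular value $\sigma=\sigma_{\max}(M)$ is therefore less than $1$.

### 4.1 Contraction of $D_{\mathrm{KL}}$

The following estimate is the only one we need.

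**Lemma 1.** *If $M$ is a square matrix with $\sigma=\sigma_{\max}(M)\le1$, and $\Delta\succ-I$ is symmetric, then*

$$
0\le\varsigma(M\Delta M^\top)\le\sigma^2\varsigma(\Delta).
$$

Together with $\|M\nu\|\le\sigma\|\nu\|$, it shows that $d(\rho_{k+1})\le\sigma^2d(\rho_k)$ on $\mathcal R$.

### 4.2 The Storage Functional and Its Exact Rate

Let $\Omega=\sum_{k\ge0}(M^\top)^kQM^k\succ0$, which solves

$$
\Omega-M^\top\Omega M=Q. \tag{10}
$$

For $\kappa>0$, the storage functional of [5] is

$$
\lambda[\rho]=\kappa\,\varsigma(\Delta)-\operatorname{Tr}(\Omega\Delta). \tag{11}
$$

Its values outside $\mathcal R$ play no role and may be set to zero.

**Theorem 2.** *Let $\kappa,\varrho>0$, and let $\lambda$ be given by (11). The inequality*

$$
\mathcal L^{\mathrm R}[\rho,\pi_\star]\ge\varrho\,D_{\mathrm{KL}}(\rho\,\|\,\rho_\star)
$$

*holds for all nondegenerate Gaussians $\rho$ if and only if*

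$$
\varrho\le2\min\{\sigma_{\min}(Q),\ \kappa(1-\sigma^2)\}. \tag{12}
$$

*In particular, $\lambda$ is a storage functional on $\mathcal R$ for every $\kappa>0$.*

**Remark 3.** The statement of [5, Theorem 3] has $+\log\det$ in the storage functional and $M\Omega M^\top$ in the Lyapunov equation. The identities in its proof require the forms (10)–(11), so we regard these as misprints.

**Remark 4.** The conditions in [5, Theorem 3] are

$$
\kappa\ge\frac1{2(1-\sigma)},\qquad \varrho\le2\sigma_{\min}(W)\sigma_{\min}(\Sigma_\infty).
$$

Theorem 2 confirms dissipativity for all such $\kappa$. Since $\sigma_{\min}(Q)\ge\sigma_{\min}(W)\sigma_{\min}(\Sigma_\infty)$, it also shows that such a rate $\varrho$ is valid exactly when $\varrho\le2\kappa(1-\sigma^2)$. This last condition does not follow from the other two: scaling $H$ scales $W$, but leaves $K$, $\Sigma_\infty$ and $\sigma$ unchanged. Replacing the condition on $\kappa$ by $\kappa\ge\varrho/(2(1-\sigma^2))$ repairs the statement.

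The functional (11) is unbounded, so [5, Theorem 2] does not apply to it directly. Statement 3 of Theorem 1 does.

**Corollary 1.** *For every $\kappa>0$, condition (5) holds on $\Xi=\mathcal R$ with $\varrho_2(r)=2\max\{\sigma_{\max}(\Omega),\kappa\}\,r$. The LQR closed loop is $D_{\mathrm{KL}}$-asymptotically stable on nondegenerate Gaussians.*

**Proof.** Summing the cost in (8) gives $V_\star[\rho]=\nu^\top\Omega\nu+\operatorname{Tr}(\Omega\Delta)$, which is finite. Hence $V_\star^{\mathrm R}[\rho]=\nu^\top\Omega\nu+\kappa\varsigma(\Delta)$. Comparison with (9) gives (5), and Theorems 1 and 2 give stability. $\square$

### 4.3 Illustration

The numerical example of [5] has

$$
\Sigma_w=\begin{bmatrix}2&-1\\-1&1.6\end{bmatrix},\qquad
\Sigma_\infty\approx\begin{bmatrix}3.73&-1.76\\-1.76&3\end{bmatrix},
$$

and uses $\kappa=1.72$ and $\varrho=3.14$. The number $1-\sigma^2$ is the smallest eigenvalue of $\Sigma_\infty^{-1}\Sigma_w$, which is about $0.50$. By (12), a rate valid for all nondegenerate Gaussians cannot exceed about $1.7$. The rate $3.14$ requires raising $\kappa$ to roughly $3.2$. This is compatible with the plots in [5], which follow a single trajectory.

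## 5 Conclusion

Once the rotated value function is normalized to be nonnegative, the stability theorem of Gros and Zanon follows from one telescoping sum. Without that normalization, a storage functional bounded below still gives convergence, but Lyapunov stability can fail. For the Gaussian LQR under its optimal feedback, one convexity estimate verifies the storage functional and determines its exact linear dissipation rate. We have not addressed dissipativity of the LQR for other policies or for non-Gaussian measures.

## 6 Appendix

Let $h(x)=x-\log(1+x)$ on $(-1,\infty)$. This function is convex and nonnegative, with $h(0)=0$. The quantity $\varsigma(\Delta)$ is the sum of $h$ over the eigenvalues of $\Delta$.

### 6.1 Proof of Lemma 1

Let $(v_j)$ be an orthonormal eigenbasis of $\Delta$ with eigenvalues $x_j$. Let $(u_i)$ be one of $M\Delta M^\top$ with eigenvalues $y_i$. With $p_{ij}=(u_i^\top Mv_j)^2$, we have

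$$
y_i=\sum_jp_{ij}x_j,\qquad \sum_jp_{ij}=\|M^\top u_i\|^2\le1,\qquad \sum_ip_{ij}=\|Mv_j\|^2\le\sigma^2 .
$$

Each $y_i$ is thus a convex combination of the $x_j$ and $0$, and in particular $y_i>-1$. Jensen's inequality gives

$$
0\le\sum_ih(y_i)\le\sum_{i,j}p_{ij}h(x_j)\le\sigma^2\sum_jh(x_j).\qquad\square
$$

### 6.2 Proof of Theorem 2

By (8) and (10), $\operatorname{Tr}(\Omega\Delta)-\operatorname{Tr}(\Omega\Delta_+)=\operatorname{Tr}(Q\Delta)$. The terms linear in $\Delta$ therefore cancel in the rotated cost, and Lemma 1 yields

$$
\begin{aligned}
\mathcal L^{\mathrm R}[\rho,\pi_\star]&=\nu^\top Q\nu+\kappa\big(\varsigma(\Delta)-\varsigma(M\Delta M^\top)\big)\\
&\ge\sigma_{\min}(Q)\|\nu\|^2+\kappa(1-\sigma^2)\varsigma(\Delta).
\end{aligned}
$$

In view of (9), condition (12) is sufficient.

For necessity, first take $\Delta=0$ and let $\nu$ be an eigenvector for the smallest eigenvalue of $Q$. Then $\mathcal L^{\mathrm R}/d=2\sigma_{\min}(Q)$. Next take $\nu=0$ and $\Delta=t\,vv^\top$, where $t>0$, $\|v\|=1$ and $\|Mv\|=\sigma$. Then

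$$
\frac{\mathcal L^{\mathrm R}}{d}=2\kappa\Big(1-\frac{h(\sigma^2t)}{h(t)}\Big)\longrightarrow2\kappa(1-\sigma^2)\qquad\text{as }t\to\infty.\qquad\square
$$
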